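\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{{\bf Debiased Instrumental Variable Analysis Through an Augmented System}:\\
{\Large\it A Short Proof of Asymptotic Linearity When No Solution Exists}}
\author{Claude}
\date{Autonomous unpublished manuscript}

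\begin{document}
\maketitle

\begin{abstract}
\citet{shen2026} prove asymptotic linearity of a debiased estimator for a
functional of least-squares solutions to two inverse problems, neither of which
need be solvable. We give a shorter, self-contained proof under the same
hypotheses. The six nuisance functions split into two triples that solve an
augmented linear system and its adjoint exactly, and the estimator is the
ordinary doubly robust estimator for this pair. Its bias can therefore be read
off from the equations. One conditional second-moment bound then gives both
asymptotic linearity and consistency of the variance estimator.
\end{abstract}

\section{Introduction}

Inference on a linear functional $\E[m(W;h)]$ of a nonparametric instrumental
variable (IV) regression $h$ involves a linear equation and its adjoint,
\begin{equation}\label{eq:pair}
  Th=r_P,\qquad T^*g=a_P,
\end{equation}
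where $T$ projects functions of the treatment $X$ onto functions of the
instrument $Z$. When both are solvable, one averages the \emph{doubly robust}
score $m(W;h)+\widetilde m(W;g)-h(X)g(Z)$, with $\widetilde m(W;g)=Yg(Z)$ in the
IV case. Its mean is correct as soon as either argument is correct, so its bias
is a product of two errors
\citep{robins2008,rotnitzky2021,ghassami2022,bennett2023}.

Without solvability one can still target least-squares solutions, as in the work
on misspecified moment models of \citet{hall2003} and \citet{ai2007}.
\citet{shen2026} develop debiased inference that allows both equations in
\eqref{eq:pair} to fail. Their score has four further nuisances: two residuals
$r,a$ and two Riesz representers $\alpha^h,\alpha^g$. Their main result
(Theorem~5 there) says that the resulting estimator is asymptotically linear and
that its variance is consistently estimated.

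We reprove this result from two observations.
\begin{itemize}
\item \textbf{The nuisances solve a larger problem exactly.} At their true
values,
\[
  Th+r=r_P,\qquad T^*r=0,\qquad T^*\alpha^g=h.
\]
The first two equations are the classical \emph{augmented system} for least
squares \citep{bjorck1967,arioli1989}, and the third selects the solution of
minimum norm. The other three nuisances solve the adjoint system.
\item \textbf{The score is the doubly robust score of that problem.} Join two
nuisances whenever the score multiplies them. The result is the path
\[
  \alpha^h\;\text{---}\;r\;\text{---}\;g\;\text{---}\;h\;\text{---}\;a\;\text{---}\;\alpha^g,
\]
which alternates between the triples $(g,a,\alpha^h)$ and $(h,r,\alpha^g)$. The
score is thus affine in each triple, and the argument for the solvable case
applies with triples in place of functions.
\end{itemize}

The complete proof consists of Lemma~\ref{lem:aug}, Theorem~\ref{thm:bias} and
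Appendix~\ref{app:proof}. It uses only orthogonal projections, elementary
inequalities, and the classical limit theorems of probability.

\section{Setup and Identification}

\paragraph{Notation.}
Let $W=(X,Y,Z)\sim P$. We write $Pf=\int f\,dP$, use $\ip{\cdot}{\cdot}$ and
$\|\cdot\|$ for the inner product and norm of $L^2(P)$, and suppress the
arguments $W,X,Z$. Fix closed subspaces $\Hcal\subseteq L^2(P_X)$ and
$\Gcal\subseteq L^2(P_Z)$. Let $T:\Hcal\to\Gcal$ be orthogonal projection onto
$\Gcal$, so that
\begin{equation}\label{eq:adjoint}
  P(hg)=\ip{Th}{g}=\ip{h}{T^*g},\qquad h\in\Hcal,\ g\in\Gcal.
\end{equation}
The known maps $h\mapsto m(h)=m(W;h)$ and
$g\mapsto\widetilde m(g)=\widetilde m(W;g)$ are linear. Their means are
continuous functionals, with representers $a_P\in\Hcal$ and $r_P\in\Gcal$:
\[
  Pm(h)=\ip{a_P}{h},\qquad P\widetilde m(g)=\ip{r_P}{g}.
\]
Let $r_0$ be the projection of $r_P$ onto $\ker T^*$, let $a_0$ be the projection
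of $a_P$ onto $\ker T$, and put $r_\parallel=r_P-r_0$ and $a_\parallel=a_P-a_0$.

\paragraph{Target functional and nuisances.}
The target is $\Psi(P):=P(hg)$, for any
\[
  h\in\Hcal_P:=\argmin_{h\in\Hcal}\|Th-r_P\|^2,\qquad
  g\in\Gcal_P:=\argmin_{g\in\Gcal}\|T^*g-a_P\|^2 .
\]
Let $h_0$ and $g_0$ be the elements of least norm in $\Hcal_P$ and $\Gcal_P$.
When they exist, let $\alpha_0^h\in\Hcal$ and $\alpha_0^g\in\Gcal$ be the
least-norm minimizers of, respectively,
\begin{equation}\label{eq:riesz}
  \tfrac12\|T\alpha^h\|^2-\ip{a_\parallel}{\alpha^h}
  \qquad\text{and}\qquad
  \tfrac12\|T^*\alpha^g\|^2-\ip{r_\parallel}{\alpha^g}.
\end{equation}
Our $(h_0,g_0,\alpha_0^h,\alpha_0^g,r_0,a_0)$ is the tuple
$(h_P^\dag,g_P^\dag,\alpha_P^{h,\dag},\alpha_P^{g,\dag},r_{P,\perp},a_{P,\perp})$
of \citet{shen2026}. The next two assumptions are their Assumptions~1 and~2.

\begin{assum}[Range condition]\label{as:range}
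$r_\parallel\in\range(T)$ and $a_\parallel\in\range(T^*)$.
\end{assum}

\begin{assum}[Source condition]\label{as:source}
If $r_0\ne0$, then $a_\parallel\in\range(T^*T)$. If $a_0\ne0$, then
$r_\parallel\in\range(TT^*)$.
\end{assum}

Below, ``by symmetry'' refers to the exchange
\[
  (\Hcal,T,m,a_P,h,a,\alpha^h)\ \longleftrightarrow\
  (\Gcal,T^*,\widetilde m,r_P,g,r,\alpha^g).
\]

\begin{lem}[Augmented system]\label{lem:aug}
Under Assumption~\ref{as:range}, $h_0$, $g_0$ and $\Psi(P)$ are well defined,
$\Psi(P)=\ip{a_P}{h_0}=\ip{r_P}{g_0}$, and
\begin{align}
  Th_0+r_0&=r_P, & T^*r_0&=0, & T^*\alpha_0^g&=h_0,\label{eq:primal}\\
  T^*g_0+a_0&=a_P, & Ta_0&=0, & T\alpha_0^h&=g_0.\label{eq:dual}
\end{align}
The last equation in each row is asserted whenever its $\alpha$ exists. This is
so for $\alpha_0^g$ if $r_\parallel\in\range(TT^*)$, and for $\alpha_0^h$ if
$a_\parallel\in\range(T^*T)$.
\end{lem}

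\begin{proof}
Since $\|Th-r_P\|^2=\|Th-r_\parallel\|^2+\|r_0\|^2$, we have
$\Hcal_P=\{h:Th=r_\parallel\}$. This is a translate of $\ker T$, and $h_0$ is its
unique element orthogonal to $\ker T$. With the definition of $r_0$, this gives
the first two equations of \eqref{eq:primal}. Likewise
$\Gcal_P=\{g:T^*g=a_\parallel\}$, so for all $h\in\Hcal_P$ and $g\in\Gcal_P$,
\[
  P(hg)=\ip{Th_0}{g}=\ip{h_0}{a_\parallel}=\ip{h_0}{a_P}.
\]
As $r_\parallel=Th_0$, the second criterion in \eqref{eq:riesz} is
$\frac12\|T^*\alpha^g-h_0\|^2$ up to an additive constant. Its minimizers are
exactly the solutions of $T^*\alpha^g=h_0$, because
$h_0\in(\ker T)^\perp=\overline{\range(T^*)}$. If $r_\parallel=TT^*\alpha$, then
$T^*\alpha\in\Hcal_P\cap(\ker T)^\perp=\{h_0\}$. The minimizers then form the set
$\alpha+\ker T^*$, so $\alpha_0^g$ exists. The rest follows by symmetry.
\end{proof}

\section{Functional bias expansion}

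For $h,a,\alpha^h\in\Hcal$ and $g,r,\alpha^g\in\Gcal$, the score of
\citet{shen2026} is
\[
  \chi=m(h)+\widetilde m(g)-hg+r(\alpha^h-g)+a(\alpha^g-h).
\]
Group its arguments as $u=(h,r,\alpha^g)$ and $v=(g,a,\alpha^h)$, with true values
$u_0$ and $v_0$. Then
\begin{equation}\label{eq:score}
  \chi(u,v)=m(h)+\widetilde m(g)-b(u,v),\qquad
  b(u,v):=hg+rg+ah-r\alpha^h-a\alpha^g .
\end{equation}
Each product has one factor from $u$ and one from $v$, so $b$ is \emph{bilinear}.
The symmetry exchanges $u$ with $v$ and preserves $\chi$.

\paragraph{Inactive coordinates.}
As in \citet[Sections 3 and 5]{shen2026}, the correction $r(\alpha^h-g)$ may be
left out when $r_0=0$. We then call the pair $(r,\alpha^h)$ \emph{inactive} and
fix both coordinates at zero in every tuple, including the true and the estimated
one. An active pair requires $\alpha_0^h$ to exist. The same convention applies
to $(a,\alpha^g)$. By Assumption~\ref{as:source} and Lemma~\ref{lem:aug}, each
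pair admits at least one of the two options. Our results hold for any admissible
choice.

\begin{thm}[Double robustness and bias]\label{thm:bias}
Under Assumptions~\ref{as:range} and~\ref{as:source}, for all $u$ and $v$ we have
$P\chi(u_0,v)=P\chi(u,v_0)=\Psi(P)$ and
\begin{equation}\label{eq:bias}
  P\chi(u,v)-\Psi(P)=-Pb(u-u_0,\,v-v_0).
\end{equation}
\end{thm}

\begin{proof}
Sort the terms by the coordinate of $v$ they contain and use \eqref{eq:adjoint}:
\begin{equation}\label{eq:sorted}
  P\chi(u,v)=\ip{a_P}{h}+\ip{r_P-Th-r}{g}+\ip{T^*r}{\alpha^h}+\ip{T^*\alpha^g-h}{a}.
\end{equation}
At $u=u_0$ the first term is $\Psi(P)$, and the other three vanish by the three
equations \eqref{eq:primal}. (If $(a,\alpha^g)$ is inactive, the last one vanishes
because $a=0$.) Thus $P\chi(u_0,v)=\Psi(P)$, and by symmetry
$P\chi(u,v_0)=\Psi(P)$. For \eqref{eq:bias}, take expectations in
\[
  \chi(u,v)-\chi(u_0,v)-\chi(u,v_0)+\chi(u_0,v_0)=-b(u-u_0,\,v-v_0),
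\]
which holds because $b$ is bilinear.
\end{proof}

\begin{rem}[Comparison with the solvable case]
The systems \eqref{eq:primal} and \eqref{eq:dual} say that
$Pb(u_0,v)=P\widetilde m(g)$ for all $v$ and $Pb(u,v_0)=Pm(h)$ for all $u$. This
is \eqref{eq:pair} with $b$ in place of the product $hg$. The passage from such a
pair of equations to \eqref{eq:bias} is the known \emph{mixed bias} argument
\citep{robins2008,rotnitzky2021,ghassami2022,bennett2023}. The link between
\eqref{eq:riesz} and the equation $T\alpha_0^h=g_0$ is due to
\citet{bennett2022} and \citet[Lemma 3]{shen2026}. Adding parameters so that
misspecified moment equations become exactly solvable is also familiar in finite
dimensions \citep{imbens1997,schennach2007}. Our contribution is the grouping
\eqref{eq:score}, which puts the six-nuisance score into this form.
\end{rem}

\begin{rem}[Recovering Theorem 1 of \citet{shen2026}]
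Their bias formula does not need $\alpha_0^h$ or $\alpha_0^g$ to exist. We do not
use it, but it follows in the same way. The mean \eqref{eq:sorted} involves the
$\alpha$'s only through $k=T^*\alpha^g\in(\ker T)^\perp$ and
$l=T\alpha^h\in(\ker T^*)^\perp$. Take $k$ and $l$ as coordinates ranging over
these subspaces, with true values $h_0$ and $g_0$. The same argument, applied to
the mean, gives under Assumption~\ref{as:range} alone
\[
  P\chi-\Psi(P)=-\ip{T(h-h_0)}{g-g_0}+\ip{T\alpha^h-g}{r-r_0}
  +\ip{T^*\alpha^g-h}{a-a_0}.
\]
\end{rem}

\section{Debiased inference on the target functional}

Let $(\widehat u,\widehat v)$ be any measurable nuisance estimates computed from
training data $\Dcal$. Let $P_n$ be the empirical measure of an i.i.d.\ sample
$W_1,\dots,W_n\sim P$ independent of $\Dcal$. In \citet{shen2026}, $\Dcal$ is the
first three folds and $W_1,\dots,W_n$ is the fourth. With
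$\widehat\chi=\chi(\widehat u,\widehat v)$ and $\chi_P=\chi(u_0,v_0)$, define
\[
  \widehat\Psi=P_n\widehat\chi,\qquad
  \widehat\sigma^2=P_n(\widehat\chi-\widehat\Psi)^2,\qquad
  \varphi_P=\chi_P-\Psi(P),\qquad
  \sigma_P^2=P\varphi_P^2 .
\]
Write $\Delta h=\widehat h-h_0$, and likewise for the other coordinates. Set
\begin{align*}
  e_n&=\|\Delta h\|+\|\Delta g\|+\|\Delta\alpha^h\|+\|\Delta\alpha^g\|
       +\|\Delta r\|+\|\Delta a\|,\\
  \rho_n&=\min\bigl\{\|T\Delta h\|\,\|\Delta g\|,\ \|\Delta h\|\,\|T^*\Delta g\|\bigr\}\\
  &\qquad+\bigl(\|T\Delta\alpha^h\|+\|\Delta g\|\bigr)\|\Delta r\|
         +\bigl(\|T^*\Delta\alpha^g\|+\|\Delta h\|\bigr)\|\Delta a\|.
\end{align*}
The remaining hypotheses are Assumption~6 and Condition~1 of \citet{shen2026}.
We state their two product-rate requirements as one, which is equivalent because
all terms are nonnegative.

\begin{assum}[Mean-squared continuity]\label{as:ms}
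For some $C<\infty$, $\|m(h)\|^2\le C\|h\|^2$ on $\Hcal$ and
$\|\widetilde m(g)\|^2\le C\|g\|^2$ on $\Gcal$.
\end{assum}

\begin{cond}[Nuisance rates]\label{cond:rates}
$e_n=o_p(1)$ and $\sqrt n\,\rho_n=o_p(1)$.
\end{cond}

\begin{thm}[Asymptotic linearity; Theorem 5 of \citealp{shen2026}]\label{thm:main}
Let Assumptions~\ref{as:range}--\ref{as:ms} and Condition~\ref{cond:rates} hold,
with $0<\sigma_P^2<\infty$. Suppose that for some $C<\infty$ the event
\[
  \Ecal_n=\Bigl\{\|f\|_\infty^2\le C\ \text{ for each }
  f\in\{\widehat h,\widehat r,\widehat a,\ h_0,g_0,\alpha_0^h,\alpha_0^g\}\Bigr\}
\]
satisfies $\Prb(\Ecal_n)\to1$. (This asks nothing of inactive coordinates.) Then
\[
  \sqrt n\,\bigl(\widehat\Psi-\Psi(P)\bigr)
  =\frac1{\sqrt n}\sum_{i=1}^n\varphi_P(W_i)+o_p(1)
  \rightsquigarrow N(0,\sigma_P^2),
  \qquad\text{and}\qquad \widehat\sigma\to_p\sigma_P .
\]
\end{thm}

The proof is in Appendix~\ref{app:proof}.

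\begin{rem}[Comparison with the proof of \citet{shen2026}]
The original proof prepares the nuisances through three lemmas, the
Moore--Penrose inverse and Fr\'echet first-order conditions. It finds the bias by
substituting the decompositions of $a_P$ and $r_P$ into the mean score and
recombining the cross terms. Here Lemma~\ref{lem:aug} is the only preparation,
and there are no cross terms to recombine: the coefficients of $v$ in
\eqref{eq:sorted} are the residuals of the system \eqref{eq:primal}.

The original then splits the estimation error into three parts, bounds four
groups of squared terms, and conditions on the training data separately for
$\widehat\Psi$ and $\widehat\sigma$. Here one product rule covers all five terms
of $b$, and the single finite-sample inequality \eqref{eq:moment} gives both
conclusions. This last part is an economical form of the standard
sample-splitting argument \citep{chernozhukov2018,chernozhukov2023}, which
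\citet{shen2026} also use, and we claim no new probabilistic idea in it. Bounding
a product by one bounded estimate and one bounded target likewise appears in
their proof; compare also the hypotheses of \citet{ghassami2022}.
\end{rem}

\section{Conclusions}

Once residuals and Riesz representers are counted among the unknowns, the
unsolvable pair \eqref{eq:pair} becomes a solvable pair, and the estimator of
\citet{shen2026} is its doubly robust estimator. This also accounts for the form
of their hypotheses. The source condition makes the augmented systems solvable,
the rate condition has one term for each product in $b$, and the seven sup-norm
bounds supply one bounded estimate and one bounded target for each product. Like
the original, Theorem~\ref{thm:main} takes the nuisance rates as a hypothesis.
Whether particular learners attain them is a separate question, studied in
Section~4 of \citet{shen2026} and not revisited here.

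\appendix

\section{Proof for debiased inference}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C$ large enough to serve in both Assumption~\ref{as:ms} and $\Ecal_n$, and
put $D=\widehat\chi-\chi_P$. By Theorem~\ref{thm:bias},
$PD=-Pb(\Delta u,\Delta v)$. Applying \eqref{eq:adjoint} and Cauchy--Schwarz to
the five products gives $|PD|\le\rho_n$.

Each product $xy$ in \eqref{eq:score} has $x\in\{h,r,a\}$ and
$y\in\{h,g,\alpha^h,\alpha^g\}$. So on $\Ecal_n$,
\[
  \|\widehat x\widehat y-x_0y_0\|=\|\widehat x\,\Delta y+y_0\,\Delta x\|
  \le\sqrt C\,(\|\Delta x\|+\|\Delta y\|).
\]
No coordinate occurs in more than two products, and
$\|m(\Delta h)+\widetilde m(\Delta g)\|\le\sqrt C\,e_n$. Hence
$\|D\|\le3\sqrt C\,e_n$ on $\Ecal_n$.

Let $\overline\Psi=P_n\chi_P$ and $\overline\sigma^2=P_n(\chi_P-\overline\Psi)^2$
be the estimators that use the true nuisances. The empirical standard deviation
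is a seminorm dominated by the $L^2(P_n)$ norm, so
\[
  R_n:=n(\widehat\Psi-\overline\Psi)^2+(\widehat\sigma-\overline\sigma)^2
  \le n(P_nD)^2+P_nD^2 .
\]
The training data $\Dcal$ determine $D$ and $\Ecal_n$, and given $\Dcal$ the
$W_i$ are i.i.d.\ with law $P$. Therefore, on $\Ecal_n$,
\begin{equation}\label{eq:moment}
  \E[R_n\mid\Dcal]\le n(PD)^2+\Var_P(D)+\|D\|^2\le n\rho_n^2+18\,C e_n^2 .
\end{equation}
For every $\varepsilon>0$, Markov's inequality now gives
\[
  \Prb(R_n>\varepsilon)\le\Prb(\Ecal_n^c)
  +\E\min\bigl\{1,\ (n\rho_n^2+18\,Ce_n^2)/\varepsilon\bigr\},
\]
which tends to $0$ by Condition~\ref{cond:rates} and bounded convergence. Thus
$\sqrt n(\widehat\Psi-\overline\Psi)$ and $\widehat\sigma-\overline\sigma$ are
both $o_p(1)$.

Finally, $P\varphi_P=0$ by Theorem~\ref{thm:bias}. The central limit theorem
gives
$\sqrt n(\overline\Psi-\Psi(P))=n^{-1/2}\sum_i\varphi_P(W_i)\rightsquigarrow N(0,\sigma_P^2)$,
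and the law of large numbers gives
$\overline\sigma^2=P_n\varphi_P^2-(P_n\varphi_P)^2\to_p\sigma_P^2$. Slutsky's
lemma transfers both conclusions to $\widehat\Psi$ and $\widehat\sigma$.
\end{proof}

\end{document}
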